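# How much can shot noise cost an attacker? A $4^q$ law for black-box attacks on unitary quantum classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Thapa, Alpcan and Parampalli argue that shot noise protects quantum classifiers, because a gradient attack on $d$ features needs about $d^{5/2}$ circuit executions. We determine, to leading order, how far this exponent can be raised in the worst case against all black-box attacks. The classifier is a unitary circuit on $q$ qubits, in which each feature drives one gate with a bounded generator. The attacker submits bounded classical inputs and receives one bit per shot.

For fixed $q\ge2$, the optimal exponent of $d$ for adaptive attacks lies between $4^q-3\cdot2^q+3$ and $4^q+2$. For non-adaptive attacks it is $2\cdot4^q-O(2^q)$. The hard classifiers have constant margin and are affine to within one percent on the perturbation ball. If $q$ grows with $d$, then $\frac12\log_2d$ qubits can force $\exp(\Omega(d/\log^2d))$ shots. For unweighted Pauli encodings with a Pauli readout, we prove the smaller lower bound $\Omega(d^{2^q})$.

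The upper bounds recover the classifier on every input at once. They rest on an inequality, with optimal exponent, between the maximum and the root mean square of a read-once orthogonal branching program.

## 1. Introduction

The output of a quantum classifier is an expectation value, and an adversary must pay for it in measurements. Li et al. [1] calculate this payment for gradient attacks. Assuming local linearity, independent noise and a gradient of constant norm, they find that a single-step attack of radius $\epsilon\propto\sqrt d$ takes $d^{5/2}$ shots. They observe exponent 3 numerically, suggest that architecture affects only the constants, and give an iterative budget that depends on an uncontrolled spectral gap. They leave gradient-free attacks open. Related work gives a Cramér–Rao bound for unbiased gradient estimates [2] and studies finite-shot attacks empirically [3]. Since defenses that obstruct gradients often fall to other attacks [4], two questions remain. How many shots can a classifier force on *every* attack? Is there any ceiling?

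The closest mathematical work lies outside quantum learning. Maximizing a ridge function $\langle v,x\rangle^p$ from noisy values costs about $d^p$ queries [5, 6], and for $p=2$ non-adaptive methods lose a further factor $d$ [7]. Our lower bounds use this hiding mechanism. For upper bounds, low-rank sequential models can be learned from exact values together with counterexamples [8], or from noisy data under a conditioning assumption [9]. Our attacker has neither, so the main task is to derive the conditioning from unitarity. Qualitative relatives of that step are the low-weight hitting sets for regular and invertible branching programs [10, 11].

**Setting and threat model.** The attacker knows $q$ and $d$ but not the gates. It runs the classifier on classical inputs of its choice and must find a misclassified point near a given clean input. It may use any estimator, any search rule and unlimited classical computation. We count shots.

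**Contributions.** Put
$$k=4^q-3\cdot2^q+3 .$$

(i) *Single-step attacks.* For fixed $q\ge2$, the exponent of the best non-adaptive attack lies in $[2k-1,\ 2\cdot4^q]$.

(ii) *Iterative attacks.* The exponent of the best adaptive attack lies in $[k,\ 4^q+2]$. Iteration therefore reduces the worst-case cost to roughly its square root.

(iii) *Growing width.* For $q\ge2$ and $4^q\le d^{1-\gamma}$, with $\gamma>0$ fixed, the cost is $d^{\Theta(4^q)}$. For $4^q\ge d$ it is at least $\exp(\Omega(d/\log^2d))$.

(iv) *Pauli encodings.* The encoding of the hardware experiment in [1], with arbitrary trainable layers, can force exponent $2^q$.

| Regime | Exponent of $d$ | $q=3$ | $q=4$ | Section |
|---|---|---|---|---|
| Single-step | $2k-1$ to $2\cdot4^q$ | 85–128 | 421–512 | 3.1 |
| Iterative | $k$ to $4^q+2$ | 43–66 | 211–258 | 3.2 |
| Iterative, Pauli encoding and readout | $2^q$ to $4^q+2$ | 8–66 | 16–258 | 3.4 |

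*Table 1. Worst-case shot exponents for fixed $q$ as $d\to\infty$.*

**Regime of applicability.** The lower bounds concern constructed classifiers at large $d$, and do not predict the cost of attacking a particular trained model. They require the gates to be secret: as [1] stresses, an attacker who knows a small circuit can simulate it. They also use the one-bit readout. The upper bounds hold for every circuit in the class, and remain valid if a shot reveals more.

## 2. Theoretical framework and threat model

This section fixes the model, proves the inequality behind the upper bounds, and builds the classifiers behind the lower bounds.

### 2.1 Notation and classifier model

Let $N=2^q$ and $\mathcal X=[-\pi/2,\pi/2]^d$. The class $\mathcal F$ consists of the functions
$$f(x)=\langle0|U(x)^\dagger O\,U(x)|0\rangle,\qquad U(x)=V_d\,e^{ix_dG_d}\cdots V_1e^{ix_1G_1}V_0 .$$
The $V_j$ are arbitrary $q$-qubit unitaries. The $G_j$ and $O$ are Hermitian with operator norm at most 1. The predicted label is the sign of $f$. A shot at $x\in\mathcal X$ returns an independent $Y\in\{\pm1\}$ with mean $f(x)$.

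Unless called absolute, constants may depend on $q$ and on the constant $\kappa$ below. The notation $\tilde O$ hides logarithmic factors, whose powers may depend on $q$.

### 2.2 Threat model: arbitrary black-box attacks

Fix $0<\kappa\le1$. The clean input is $0$, and the allowed perturbations are
$$\mathcal B=\{\delta\in\mathcal X:\|\delta\|_2\le\kappa\sqrt d\}.$$
Call $f$ *vulnerable* if $f(0)\ge\Delta$ and $\min_{\mathcal B}f\le-\Delta$, where $\Delta=1/25$. The defender thus needs only a constant number of shots to classify the clean input.

An attack may query anywhere in $\mathcal X$. It succeeds if it outputs $\delta\in\mathcal B$ with $f(\delta)<0$. Let $R_{\rm multi}$ be the smallest budget with which some attack succeeds with probability at least $2/3$ on every vulnerable $f\in\mathcal F$. Define $R_{\rm single}$ in the same way for attacks that choose all their queries, possibly at random, before seeing any outcome. These include single-step gradient attacks with any fixed shot allocation in $\mathcal X$.

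Our upper bounds solve a harder problem. They *learn $f$ uniformly to error $\eta$*, where $0<\eta<1$: with probability at least $2/3$ they return $g\in\mathcal F$ with $\max_{\mathcal X}|f-g|\le\eta$. For $\eta=\Delta/3$, minimizing $g$ over $\mathcal B$ is a successful attack.

### 2.3 What random inputs reveal about a unitary circuit

An *orthogonal program* of width $w$ and length $n\ge1$ is a function
$$g(z)=\langle b,\ A_n^{z_n}\cdots A_1^{z_1}a\rangle,\qquad z\in\{0,1\}^n,$$
where $a,b\in\mathbb R^w$ and the matrices $A_j^0,A_j^1$ are orthogonal. Norms of such functions refer to the uniform probability measure.

**Proposition 1 (maximum versus root mean square).** *Every orthogonal program of width $w$ and length $n$ satisfies*
$$\|g\|_\infty\le K_w\|g\|_2,\qquad K_w^2=2w\,(50wn)^{w-1}.$$

The proof compares one fixed trajectory with the principal subspaces of a random trajectory. Across a spectral gap, a principal subspace can turn only by increasing the variance outside it, and that variance never decreases.

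*Proof.* Assume $a\ne0$. Fix an input, and relabel the bits so that it is $0^n$. Put $W_j=A_j^0\cdots A_1^0$ and $W_0=I$. Replace $A_j^s$ by $W_j^{\top}A_j^sW_{j-1}$ and $b$ by $W_n^\top b$. The function is unchanged, and now $A_j^0=I$. We must bound $g(0^n)=\langle b,a\rangle$.

Let $\Sigma_j$ be the second-moment matrix of the state after $j$ uniform bits. Then $\Sigma_0=aa^\top$ and
$$\Sigma_{j+1}=\tfrac12(\Sigma_j+A\Sigma_jA^\top),\qquad A=A^1_{j+1}.$$
At each time fix an orthonormal eigenbasis $u_1,\dots,u_w$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_w$. For $0\le r<w$, let $Q_r$ project onto the span of $u_{r+1},\dots,u_w$, and set
$$\sigma_r=\sum_{i>r}\lambda_i,\qquad D_r=\|Q_ra\|,\qquad \chi=50wn .$$
We prove by induction on $r$ that, at every time,
$$D_r^2\le\chi^r\sigma_r. \tag{1}$$
For $r=0$ both sides equal $\|a\|^2$.

Suppose (1) holds for all indices below $r$. For $i\le r$ we then have $\langle a,u_i\rangle^2\le D_{i-1}^2\le w\chi^{i-1}\lambda_i$. Hence, at every time,
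$$\sum_{i\le r}\frac{\langle a,u_i\rangle^2}{\lambda_i}\le L:=2w\chi^{r-1}. \tag{2}$$
Terms with $\lambda_i=0$ have zero numerator and are omitted.

*One step.* Mark the next time by a prime. Put $t_i=\|Q_r'u_i\|^2$ and $S=\sum_{i\le r}\lambda_it_i$. The triangle inequality, Cauchy–Schwarz and (2) give
$$D_r'\le D_r+\sum_{i\le r}|\langle a,u_i\rangle|\sqrt{t_i}\le D_r+\sqrt{LS}. \tag{3}$$
Every projection $Q$ of rank $w-r$ has $\operatorname{tr}Q\Sigma\ge\sigma_r$. Therefore
$$2\sigma_r'=\operatorname{tr}Q_r'\Sigma+\operatorname{tr}(A^\top Q_r'A\,\Sigma)\ \ge\ \sum_{i=1}^w\lambda_it_i+\sigma_r\ \ge\ 2\sigma_r. \tag{4}$$
In particular, $\sigma_r$ is nondecreasing in time and $S\le2\sigma_r'$.

*Gapped times.* Call a time gapped if $\lambda_r>2\lambda_{r+1}$. Since $\sum_it_i=w-r$, we have $\sum_{i>r}(1-t_i)=\sum_{i\le r}t_i$. At a gapped time, (4) thus gives
$$2(\sigma_r'-\sigma_r)\ge S-\sum_{i>r}\lambda_i(1-t_i)\ge S-\lambda_{r+1}\sum_{i\le r}t_i\ge\frac S2. \tag{5}$$

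*Other times.* If a time is not gapped, then $\sigma_{r-1}=\lambda_r+\sigma_r\le3\sigma_r$, so
$$D_r^2\le D_{r-1}^2\le3\chi^{r-1}\sigma_r. \tag{6}$$
The bound $D_r^2\le3\chi^{r-1}\sigma_r$ also holds at time 0, where $D_r=0$.

*Summation.* Fix $j\ge1$. Let $j_0<j$ be the last time that is not gapped, or $0$ if there is none. Start from (6) at $j_0$ and apply (3) repeatedly, using $S\le2\sigma_r'$ on the first step and (5) on the others:
$$\begin{aligned}
D_r(j)&\le\sqrt{3\chi^{r-1}\sigma_r(j)}+\sqrt{2L\sigma_r(j)}+2\sqrt L\sum_{j_0<i<j}\sqrt{\sigma_r(i+1)-\sigma_r(i)}\\
&\le\big(\sqrt3+2\sqrt w+\sqrt{8wn}\big)\sqrt{\chi^{r-1}\sigma_r(j)} .
\end{aligned}$$
The second line uses Cauchy–Schwarz. The bracket is at most $\sqrt{50wn}$, which proves (1).

Since (1) holds for all $r<w$, inequality (2) holds with $r=w$. At time $n$ we have $\|g\|_2^2=\sum_i\lambda_i\langle b,u_i\rangle^2$. A last application of Cauchy–Schwarz gives $\langle b,a\rangle^2\le2w\chi^{w-1}\|g\|_2^2$. ∎

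**Remark 1 (sharpness).** The function $\sin^{w-1}\!\big(\theta\sum_j(-1)^{z_j}\big)$ has $w$ frequencies, symmetric about zero, and so is an orthogonal program of width $w$. As $\theta\to0$, the ratio $\|g\|_\infty^2/\|g\|_2^2$ tends to a limit of at least $(n/w)^{w-1}$. The power of $n$ in Proposition 1 is therefore optimal.

**Reduction to bits.** Given $\eta$, let $\ell=\lceil\log_2(13d/\eta)\rceil$ and restrict each feature to the grid
$$x_j=\frac\pi2\sum_{i=1}^{\ell}(-1)^{z_{j,i}}2^{-i}.$$
The gate $e^{ix_jG_j}$ factors into $\ell$ gates, each depending on one bit. Conjugation by a unitary is an orthogonal map of the real space of Hermitian matrices. On the grid, every $f\in\mathcal F$ is thus an orthogonal program with
$$w=4^q,\qquad n=d\ell,\qquad\|a\|=1,\qquad\|b\|\le\sqrt N .$$
Since $|\partial_jf|\le2$, rounding to the grid changes $f$ by at most $\pi d2^{-\ell}\le\eta/4$. For uniform learning it therefore suffices to find $g\in\mathcal F$ within $\eta/2$ of $f$ on the grid.

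### 2.4 Nearly linear classifiers that hide their direction

A generator with $N$ levels supplies up to $\binom N2$ positive frequencies [12], and attains this number when all its gaps are distinct [13]. We use one frequency to classify. Almost all the others, with very small amplitudes, cancel its Taylor expansion at zero.

**Lemma 1 (flat response).** *For distinct $\omega_1,\dots,\omega_p>1$, set*
$$\Phi(t)=\sin t+\sum_{i=1}^pc_i\sin\omega_it,\qquad c_i=-\frac1{\omega_i}\prod_{l\ne i}\frac{\omega_l^2-1}{\omega_l^2-\omega_i^2}.$$
*Then, for all real $t$,*
$$|\Phi(t)|\le\frac{\omega_1^2\cdots\omega_p^2}{(2p+1)!}\,|t|^{2p+1}.$$
*If $\omega_i=\Lambda\mu_i$ with the $\mu_i$ fixed, then $\sum|c_i|=O(1/\Lambda)$. If $\mu_i=i$, then $\sum|c_i|\le2(1+\ln p)/\Lambda$.*

*Proof.* By partial fractions, the Laplace transform of $\Phi$ is
$$\frac1{s^2+1}\prod_l\frac{\omega_l^2-1}{s^2+\omega_l^2}.$$
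On $t\ge0$, therefore, $\Phi$ is $\prod_l(\omega_l^2-1)$ times the convolution of $\sin t$ with the $p$ functions $\sin(\omega_lt)/\omega_l$. Each of these $p+1$ functions is bounded in modulus by $t$. The convolution of $p+1$ copies of $t$ is $t^{2p+1}/(2p+1)!$. As $\Phi$ is odd, the first bound follows. Next,
$$|c_i|\le\frac1{\Lambda\mu_i}\prod_{l\ne i}\frac{\mu_l^2}{|\mu_l^2-\mu_i^2|}.$$
For $\mu_i=i$ the product equals $2\,p!^2/((p-i)!\,(p+i)!)$, which is at most 2. ∎

**Lemma 2 (realization).** *Let $H=\operatorname{diag}(E_1,\dots,E_N)$ and*
$$h(t)=m+\sum_{a<b}c_{ab}\sin((E_b-E_a)t),\qquad |m|+\sum_{a<b}|c_{ab}|\le1 .$$
*Then $h(t)=\langle\psi|e^{-itH}Oe^{itH}|\psi\rangle$ for some unit vector $\psi$ and Hermitian $O$ with $\|O\|\le1$.*

*Proof.* Assume $C=\sum|c_{ab}|>0$. Choose $\psi_a\ge0$ so that $2C\psi_a^2$ is the sum of the absolute coefficients of the pairs containing $a$. Then $\|\psi\|=1$. Put $O=mI+X$, where $X_{ab}=\overline{X_{ba}}=c_{ab}/(2i\psi_a\psi_b)$ when $c_{ab}\ne0$, and all other entries vanish. This gives the required expectation. Finally,
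$$|\langle y|X|y\rangle|\le\frac12\sum_{c_{ab}\ne0}|c_{ab}|\left(\frac{|y_a|^2}{\psi_a^2}+\frac{|y_b|^2}{\psi_b^2}\right)\le C\|y\|^2 .\qquad∎$$

**The classifiers.** We apply Lemma 2 to responses of the form
$$h(t)=\frac1{20}\mp\frac12\sin t+\sum_ic_i'\sin\omega_it,\qquad\sum_i|c_i'|\le\frac1{4000}, \tag{7}$$
whose frequencies are gaps of $H$. Given a secret $v\in\{\pm1\}^d$, take $V_0|0\rangle=\psi$, all other $V_j=I$, and $G_j=v_jH/(5\kappa d)$. Each encoding gate is a product of commuting Pauli rotations with small input weights, like the trainable weights of [14]. The classifier is
$$f_v(x)=h(t_v(x)),\qquad t_v(x)=\frac{\langle v,x\rangle}{5\kappa d}.$$
It belongs to $\mathcal F$ when $\|H\|\le5\kappa d$, and $|f_v|\le3/5$ everywhere.

On $\mathcal B$ we have $|t_v|\le1/5$, with equality at $\pm\kappa v$. There,
$$\Big|f_v-\Big(\frac1{20}\mp\frac{t_v}2\Big)\Big|\le\frac1{1500}+\frac1{4000}<10^{-3}.$$
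The error is under one percent of the change $1/10$ that a perturbation can make in the affine function. Also $f_v(0)=1/20$ and $\min_{\mathcal B}f_v<-0.049$, so $f_v$ is vulnerable.

For uniform $v$, the even moments of $\langle v,x\rangle$ are at most those of a Gaussian of the same variance. Hence, for every $x\in\mathcal X$ and every integer $r\ge1$,
$$\mathbb E_v\,t_v(x)^{2r}\le\Big(\frac r{10\kappa^2d}\Big)^r. \tag{8}$$

### 2.5 The uncertainty of finite-shot estimates

We need two statistical facts. Both use standard methods, and their proofs are in Appendix A. The first is the least-squares confidence set of [15].

**Lemma 3 (confidence set).** *Fix a budget $R$ and a classifier $f\in\mathcal F$. Suppose query $i$ is drawn from a distribution $\mu_i$ chosen from the past. Let $\mathcal L(g)=\sum_i(Y_i-g(x_i))^2$, summed over the shots so far. There is a known $\Gamma=O(4^qd\log(2dR))$, with an absolute constant, such that the following holds at all times with probability at least $2/3$. The set*
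$$\mathcal C=\{g\in\mathcal F:\mathcal L(g)\le\min_{\mathcal F}\mathcal L+\Gamma/2\}$$
*contains $f$, and every $g\in\mathcal C$ satisfies $\sum_i\|f-g\|^2_{L_2(\mu_i)}\le2\Gamma$.*

**Lemma 4 (hiding).** *Let $f_v$ be a random function with values in $[-1,3/5]$. Suppose that, for some $m\in[1/20,1/2]$, we have $\mathbb E_v(f_v(x)-m)^2\le\beta$ at every $x$. If $(R+1)\beta\le10^{-3}$, then any adaptive attack with $R$ shots finds a point with $f_v<0$ with probability less than $1/2$.*

## 3. Shot-budget scaling laws

In Sections 3.1, 3.2 and 3.4, the number of qubits $q\ge2$ is fixed and $d\to\infty$. Write $p=\binom{N-1}2$, so that $k=2p+1$. For $\Lambda>1$, let $H_\Lambda$ have the levels
$$E_a=\Lambda2^a\quad(1\le a<N),\qquad E_N=E_1+1 .$$
Its gaps include $1$ and the $p$ distinct numbers in
$$\Omega_\Lambda=\{\Lambda(2^b-2^a):1\le a<b<N\}.$$

### 3.1 Single-step attacks

**Proposition 2 (single-step budget).** *We have*
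$$\Omega(d^{2k-1})\le R_{\rm single}\le\tilde O(d^{2\cdot4^q}).$$
*Moreover, $\tilde O(d^{2\cdot4^q}/\eta^2)$ non-adaptive shots learn any $f\in\mathcal F$ uniformly to error $\eta$.*

*Proof.* For the upper bound, query $R$ uniform grid points. By Lemma 3, every $g\in\mathcal C$ has $\|f-g\|_2^2\le2\Gamma/R$. The difference $f-g$ is an orthogonal program of width $2w$. By Proposition 1, it is at most $\eta/2$ in modulus on the grid once $R\ge8\Gamma K_{2w}^2/\eta^2$. Since $\Gamma$ depends only logarithmically on $R$, a budget $\tilde O(d^{2w}/\eta^2)$ suffices.

For the lower bound, apply Lemma 1 to the $2p$ distinct frequencies in $\Omega_\Lambda\cup\Omega_{\sqrt2\Lambda}$. Choose $\Lambda$, depending only on $q$, so that $\sum|c_i|\le1/4000$. Write $\Phi=\sin t+\Phi_1+\Phi_2$, where $\Phi_1$ and $\Phi_2$ collect the terms from the two frequency sets. Define
$$h_1=\frac1{20}-\frac12\sin t-\Phi_1,\qquad h_2=\frac1{20}+\frac12\sin t+\Phi_2 .$$
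Both have the form (7), with generators $H_\Lambda$ and $H_{\sqrt2\Lambda}$ respectively. For large $d$, every $v$ therefore gives two vulnerable classifiers in $\mathcal F$.

Since $h_1+h_2>0$ everywhere, no input fools both. An attack that succeeds on each with probability $2/3$ must have transcript distributions at total variation distance at least $1/3$. By Pinsker's inequality, their relative entropy is at least $2/9$, for every $v$.

The relative entropy between two $\pm1$ variables with means $\mu$ and $\mu'$ is at most their $\chi^2$ divergence,
$$\frac{(\mu-\mu')^2}{1-\mu'^2}\le2(\mu-\mu')^2\qquad(|\mu'|\le3/5). \tag{9}$$
Here $h_2-h_1=\Phi$, and $|\Phi(t)|=O(|t|^{4p+1})=O(|t|^{2k-1})$. The queries of a single-step attack are independent of $v$. By (8) and (9), the relative entropy averaged over $v$ is $O(R\,d^{-(2k-1)})$. Hence $R=\Omega(d^{2k-1})$. ∎

### 3.2 Multi-step attacks

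An adaptive attacker could separate the two classifiers above by first locating $v$ and then querying along it. We now show that adaptivity roughly halves the exponent for the whole class.

#### 3.2.1 Result: a lower bound for every attack

**Proposition 3.** $R_{\rm multi}=\Omega(d^k)$.

*Proof.* Apply Lemma 1 to $\Omega_\Lambda$, with $\Lambda$ large enough that $h=\frac1{20}-\frac12\Phi$ has the form (7). For large $d$, each $f_v$ is a vulnerable member of $\mathcal F$. Since $|\Phi(t)|=O(|t|^k)$, inequality (8) gives
$$\mathbb E_v\big(f_v(x)-\tfrac1{20}\big)^2=O(d^{-k})$$
uniformly on $\mathcal X$. Apply Lemma 4. ∎

**Remark 2 (the role of shot noise).** Replace $\Phi$ by $(1-d^{-k})\Phi+d^{-k}\sin t$. The proof is unchanged, but $\nabla f_v(0)$ is now a small negative multiple of $v$. One normalized step against the *exact* gradient lands on the adversarial example $\kappa v$.

**Remark 3 (local linearity is fragile).** Suppose $f$ is exactly affine on $\mathcal B$. Query $\kappa u$ for uniform $u\in\{\pm1\}^d$ and average $Yu/\kappa$. This estimates the slope with mean squared error at most $d/(\kappa^2R)$, so $O(d^2)$ shots give a successful attack. A one percent departure from linearity can thus raise the exponent from at most 2 to at least $k$.

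#### 3.2.2 Result: a ceiling for every classifier

The factor 2 in Proposition 2 came from applying Proposition 1 to a difference of two circuits. The next attack needs it for only one circuit at a time. The telescoping and determinant argument follows the approach used for predictive state representations [9], with Proposition 1 supplying the conditioning.

**Proposition 4 (iterative budget).** *Any $f\in\mathcal F$ can be learned uniformly to error $\eta$ with $\tilde O(d^{4^q+2}/\eta^2)$ adaptive shots. In particular, $R_{\rm multi}=\tilde O(d^{4^q+2})$.*

*Proof.* Work on the grid $\{0,1\}^n$, and put
$$K=K_w,\qquad\xi=\frac{\eta}{16K},\qquad s=\Big\lceil\frac{2\Gamma}{\xi^2}\Big\rceil,\qquad\rho=\frac{\xi^2}{2nN}.$$
The attack maintains the set $\mathcal C$ of Lemma 3. In round $t=1,2,\dots$ it does the following.

1. If all members of $\mathcal C$ agree to within $\eta/2$ on the grid, it returns one of them.
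2. Otherwise it picks a grid point $z^t$ where two members differ by more than $\eta/2$.
3. For each $0\le j<n$, it spends $s$ shots on inputs that keep the first $j$ bits of $z^t$ and have fresh uniform bits elsewhere.

Condition on the event of Lemma 3. Since $f\in\mathcal C$, any returned function is accurate enough. It remains to bound the number of rounds.

Suppose round $t\ge2$ does not stop, and write $z=z^t$. For some $g\in\mathcal C$, the error $e=f-g$ satisfies
$$|e(z)|>\frac\eta4,\qquad\sum_{i<t}\sum_{j<n}\|e(z^i_{\le j},\cdot)\|_2^2\le\xi^2. \tag{10}$$
Here $e(y,\cdot)$ is the function of the remaining bits obtained by fixing the prefix $y$.

*Telescoping.* For $j<n$, let $P_j$ be the orthogonal projection in $L_2(\{0,1\}^{n-j})$ onto the span of the functions $g(y,\cdot)$, $y\in\{0,1\}^j$. Let $P_n$ be the identity. Every function in this span is an orthogonal program of width $w$, because a linear combination changes only the initial vector. Proposition 1 gives
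$$\|P_ju\|_\infty\le K\|u\|_2\quad\text{for all }u. \tag{11}$$
For $y\in\{0,1\}^j$, define
$$\varphi_j(y)=\big(P_j\,e(y,\cdot)\big)(z_{>j}),\qquad\zeta_j(y)=\varphi_{j+1}(yz_{j+1})-\varphi_j(y).$$
Then
$$e(z)=\varphi_0+\sum_{j<n}\zeta_j(z_{\le j}),$$
and $|\varphi_0|\le K\|e\|_2\le K\xi$ by (10) and (11).

*Two properties of $\zeta_j$.* Fixing one more bit increases an $L_2$ norm by at most a factor $\sqrt2$. Thus (11) gives
$$\zeta_j(y)^2\le(1+\sqrt2)^2K^2\|e(y,\cdot)\|_2^2\le6K^2\|e(y,\cdot)\|_2^2. \tag{12}$$

Next, the projections fix the restrictions of $g$. Hence $g$ contributes the same value $-g(y,z_{>j})$ to both terms of $\zeta_j(y)$, and cancels. What remains is linear in the state $a_j(y)\in\mathbb R^w$ of the true program after the prefix $y$:
$$\zeta_j(y)=\langle\theta_j,a_j(y)\rangle,\qquad\|\theta_j\|\le2K\sqrt N. \tag{13}$$
The norm bound follows from (11), since the true program, started from any unit vector, has values at most $\|b\|\le\sqrt N$ in modulus.

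*Progress.* Write $a_j^i=a_j(z^i_{\le j})$, which is a unit vector, and set
$$M_j^t=\rho I+\sum_{i<t}a_j^i(a_j^i)^\top,\qquad\Psi=\sum_{j<n}(a_j^t)^\top(M_j^t)^{-1}a_j^t .$$
By (10), (12) and (13),
$$\sum_{j<n}\theta_j^\top M_j^t\theta_j\le4K^2Nn\rho+6K^2\xi^2\le9K^2\xi^2 .$$
Cauchy–Schwarz now gives
$$\frac\eta4<|e(z)|\le K\xi\,(1+3\sqrt\Psi)=\frac{\eta}{16}(1+3\sqrt\Psi),$$
so $\Psi>1$. By the rank-one determinant formula, round $t$ multiplies $\prod_j\det M_j^t$ by at least $1+\Psi>2$.

This product starts at $\rho^{nw}$ and is at most $(\rho+T)^{nw}$ after $T$ rounds. The attack therefore stops within $T=O(nw\log(nw/\rho))$ rounds, and we abort it if it runs longer. The budget is
$$R=Tns=\tilde O\big(d\cdot d\cdot d\,K^2/\eta^2\big)=\tilde O(d^{w+2}/\eta^2).$$
As before, the dependence of $\Gamma$ on $R$ costs only a logarithm. ∎

**Corollary 1 (the value of iteration).** *For fixed $q\ge3$, we have $R_{\rm single}/R_{\rm multi}\ge d^{\,4^q-6\cdot2^q+3-o(1)}\to\infty$.*

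*Proof.* Divide the lower bound of Proposition 2 by the upper bound of Proposition 4. ∎

**Remark 4 (unitarity is needed).** Suppose measurement and reset are allowed. For each feature, rotate a freshly reset qubit by $x_j-\kappa v_j$ and measure it. Record in a second qubit whether any outcome was 1. These two qubits realize
$$f_v(x)=\frac12-\frac32\prod_j\cos^2\frac{x_j-\kappa v_j}2,$$
which is vulnerable for large $d$. For each $x_j$, one of the two signs gives $\kappa\le|x_j-\kappa v_j|\le\pi$. Hence Lemma 4 applies with $\beta=e^{-\Omega(\kappa^2d)}$, and no polynomial ceiling exists.

### 3.3 A growing number of qubits

**Proposition 5.** *Fix $\kappa$ and $0<\gamma<1$, and let $d$ be large. If $q\ge2$ and $4^q\le d^{1-\gamma}$, then both $\log R_{\rm multi}$ and $\log R_{\rm single}$ are $\Theta(4^q\log d)$. If $4^q\ge d$, both are $\Omega(d/\log^2d)$. The constants depend only on $\kappa$ and $\gamma$.*

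*Proof.* The explicit budget in Proposition 2 gives $\log R_{\rm single}=O(4^q\log(4^qd))$ with an absolute constant. Since $R_{\rm multi}\le R_{\rm single}$, it remains to bound $R_{\rm multi}$ from below.

Let $r\ge1$ satisfy $2r+1\le N$. Put $k'=2r^2+1$ and $\Lambda=8000(1+\ln r^2)$. Give $H$ the levels
$$\Lambda a\ \ (0\le a<r),\qquad\Lambda rb\ \ (1\le b\le r),\qquad1,$$
and set any others to zero. Its gaps include $1$ and $\Lambda,2\Lambda,\dots,r^2\Lambda$.

By Lemma 1, the response $h=\frac1{20}-\frac12\Phi$ has the form (7), and $|\Phi(t)|\le|\Lambda t|^{k'}$. Assume $k'\Lambda^2\le10\kappa^2d$, which also ensures $\|H\|\le5\kappa d$. Inequality (8) and Lemma 4 give
$$R_{\rm multi}+1\ge10^{-3}\left(\frac{10\kappa^2d}{k'\Lambda^2}\right)^{k'}.$$

If $4^q\le d^{1-\gamma}$, take $r=N/2-1$. Then $4^q/8\le k'\le4^q$, and the base is at least $d^{\gamma/2}$ for large $d$. If $4^q\ge d$, take $r=\lfloor c\sqrt d/\log d\rfloor$, with $c=c(\kappa)$ small enough that the base is at least 2. ∎

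### 3.4 Pauli encodings

The hardware classifier of [1] uploads its features in blocks. Each block applies one unweighted Pauli rotation to every qubit, and each feature is used once. Basis changes can be absorbed into the trainable layers, so we take the rotations to be $e^{ixZ/2}$.

**Proposition 6.** *Fix $q\ge2$ and let $q$ divide $d$. Among classifiers with this encoding, arbitrary unitaries between blocks and a single-qubit $Z$ readout, adaptive attacks need $\Omega(d^{2^q})$ shots in the worst case. This holds even if queries may range over $\mathbb R^d$.*

*Proof.* Let $n=d/q$ be the number of blocks, and put $r=N/2$. On the basis states $|0\rangle,\dots,|r\rangle$, let $H$ be the matrix $J_x$ of spin $r/2$:
$$H_{l,l+1}=H_{l+1,l}=\tfrac12\sqrt{(l+1)(r-l)}.$$
All other entries are zero. This is the state-transfer chain of [16], and $|\langle r|e^{i\pi H}|0\rangle|=1$.

Start in $\frac{\sqrt3}2|0\rangle+\frac12|N-1\rangle$. After block $j$ apply $e^{i\tau v_jH}$, where $v\in\{\pm1\}^n$ is uniform and $\tau=\pi/(n\sin(\kappa/2))$. Measure $Z$ on the most significant qubit. Since $N-1>r$, the second component acquires only a phase. Hence
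$$f_v(x)=\tfrac12-\tfrac32|\alpha_v(x)|^2,$$
where $\alpha_v(x)$ is the transition amplitude from $|0\rangle$ to $|r\rangle$.

*Every fixed query has a weak signal.* On the chain, let $W=\operatorname{diag}(n^{l/2})_{l=0}^r$. It commutes with the encoding gates, and $X=i\tau WHW^{-1}$ has norm $O(n^{-1/2})$. The first-order term in $\|e^{v_jX}y\|^4$ is odd in $v_j$, so
$$\mathbb E_{v_j}\|e^{v_jX}y\|^4\le(1+O(1/n))\|y\|^4 .$$
Let $\phi$ be the final state of the chain started at $|0\rangle$. Iterating over the $n$ blocks gives $\mathbb E\|W\phi\|^4=O(1)$. Therefore $\mathbb E|\alpha_v(x)|^4=O(n^{-N})$, uniformly in $x$. Lemma 4 applies with $m=1/2$ and $\beta=O(d^{-N})$. It also follows that $f_v(0)\ge\Delta$ with probability $1-o(1)$.

*An adversarial example exists.* Now let $Z$ act on the least significant qubit, so that $ZHZ=-H$. In block $j$, set the feature on this qubit to $\frac\kappa2(v_j-v_{j-1})$, with $v_0=0$. Set all other features to zero. This input lies in $\mathcal B$, and its cumulative angle after block $j$ is $\kappa v_j/2$.

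Move all the encoding gates to the end of the circuit. The $j$th trainable gate becomes
$$\exp\!\big(i\tau[v_j\cos(\kappa/2)H+\sin(\kappa/2)H']\big),\qquad H'=e^{-i\pi Z/4}He^{i\pi Z/4}.$$
These gates are independent, and each has mean $I+i\pi H'/n+O(n^{-2})$. Their product has mean $e^{i\pi H'}+O(1/n)$. Since $H'$ is a diagonal conjugate of $H$, we obtain $\mathbb E|\alpha_v|\ge1-O(1/n)$ at this input.

Thus $f_v$ is vulnerable with probability $1-o(1)$. A valid attack has average success probability above $1/2$ for large $d$, and Lemma 4 gives the bound. ∎

## 4. Discussion and conclusion

For the unitary black-box classifiers studied here, the number of qubits determines the worst-case value of shot noise as a defense. The exponent $5/2$ of [1] can be raised to $4^q-O(2^q)$ against every attack, and cannot be raised beyond $4^q+2$. Restricting the attacker to one round roughly doubles the exponent. In the worst case, therefore, both architecture and iteration change the power of $d$.

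The ceiling also limits the argument that an attacker must pay again for each input. Once the budget of Proposition 4 is spent, the attacker holds a uniformly accurate copy of $f$. It can then attack any number of inputs, in any norm, with no further shots.

Several questions remain open. The adaptive bounds on the exponent differ by $3\cdot2^q-1$. For unweighted Pauli encodings the gap is much wider, from $2^q$ to $4^q+2$. We have not bounded the classical running time of the attacks. Finally, a readout of all $q$ qubits reveals more than our lower bounds allow, and may have a smaller exponent.

## Appendix A. Supporting derivations and proofs

*Proof of Lemma 3.* Each of the $2d+2$ matrices defining a classifier lies in the operator-norm unit ball of a real space of dimension $2N^2$. Changing each by at most $u$ changes $f$ by $O(du)$. Hence $\mathcal F$ has a $1/R$-net $\mathcal N\subset\mathcal F$ in the supremum norm with $\ln|\mathcal N|=O(N^2d\log(2dR))$.

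For $g\in\mathcal N$, put
$$Z_i=(Y_i-g(x_i))^2-(Y_i-f(x_i))^2,\qquad d_i=\|f-g\|^2_{L_2(\mu_i)}.$$
Given the past, $Z_i$ has mean $d_i$ and second moment at most $16d_i$. Also $|Z_i|\le4$. The inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ gives
$$\mathbb E[e^{-Z_i/32}\mid\text{past}]\le e^{-d_i/64}.$$
Thus $\exp\sum_i(d_i/64-Z_i/32)$ is a nonnegative supermartingale. By Ville's maximal inequality and a union bound, with probability at least $2/3$ it stays at most $3|\mathcal N|$ for all times and all $g\in\mathcal N$.

Passing from $g\in\mathcal F$ to its nearest net point changes each $d_i$ and each $Z_i$ by at most $4/R$. With $\Gamma=64\ln(3|\mathcal N|)+12$, we obtain
$$\sum_id_i\le2\big(\mathcal L(g)-\mathcal L(f)\big)+\Gamma\qquad\text{for all }g\in\mathcal F .$$
Taking $g$ to minimize $\mathcal L$ shows that $f\in\mathcal C$. For $g\in\mathcal C$, the right side is at most $2\Gamma$. ∎

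*Proof of Lemma 4.* Let $\mathcal E_v$ be the event that some query, or the output, has $f_v<0$. Replace the mean of each shot by $f_v^+=\max(f_v,0)$. This leaves the probability of $\mathcal E_v$ unchanged, because the two experiments agree until the first such query. Call the resulting transcript law $P_v$.

Let $P_0$ be the law when every shot has mean $m$. Under $P_0$, the queries and the output are independent of $v$. Chebyshev's inequality and a union bound give
$$\mathbb E_vP_0(\mathcal E_v)\le400(R+1)\beta .$$
Since $|f_v^+-m|\le|f_v-m|$, the chain rule and (9) give $\mathbb E_v\,\mathrm{KL}(P_0\|P_v)\le2R\beta$. By the inequalities of Pinsker and Jensen, the success probability is at most
$$400(R+1)\beta+\sqrt{R\beta}<\tfrac12 .\qquad∎$$
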